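\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ms}{\bar\sigma}
\newcommand{\cE}{\mathcal{E}}

\title{Anchoring and Upper Limits in Averaging-Learning Dynamics:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One chain of inequalities proves the anchoring theorem of Popescu, Syatriadi and Vaidya. The theorem concerns a fixed finite network in which each agent's learning rate lies between zero and twice its self-weight. If every sink component contains an anchor, meaning an agent whose rate is strictly inside that range, then all opinions converge to the ground truth. We observe that otherwise the agents with the largest upper limit of error would form a closed set without an anchor. The proof needs no eigenvalues, no contracting power of the matrix and no reduction to nonnegative matrices. We also recover the converse for nonnegative update matrices. As a supplement, we give short proofs of the same authors' time-varying and noisy convergence theorems under their hypotheses. The exception is their assertion on convergence in probability, which we show needs a further assumption.
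\end{abstract}

\tableofcontents

\section{Introduction}

In DeGroot's model \cite{DeGroot}, agents repeatedly replace their opinions by weighted averages. They may come to agree, but nothing makes the common opinion correct. Popescu and Vaidya \cite{PV} study a version with feedback from a ground truth $\ms$:
\begin{equation}\label{eq:model}
X_{t+1}=A_tX_t+\cE_t(\ms-X_t).
\end{equation}
Here $A_t$ is row stochastic and $\cE_t$ is a diagonal matrix of nonnegative learning rates.

Popescu, Syatriadi and Vaidya \cite{PSV} show that few agents need to learn. On a fixed network with $0\le\cE(i)\le2A(i,i)$, it suffices that each sink component contain one agent for which both inequalities are strict. When $A-\cE\ge0$, this is also necessary for convergence from every initial state. This \emph{anchoring theorem} \cite[Theorems~2.11 and~2.14, Corollary~2.15]{PSV} is the headline result of their paper, and we take it as the main theorem.

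Their proof translates the hypothesis into finiteness of an index of contraction, and cites Azimzadeh \cite{Azimzadeh} for convergence when $B=A-\cE$ is nonnegative. For signed $B$, it rewrites $|B|$ as a second averaging-learning matrix. It then uses the spectral radius inequality $\rho(B)\le\rho(|B|)$ and both directions of the criterion $M^t\to0\iff\rho(M)<1$.

The nonnegative case is classical, and shorter routes are known. The shortest that we know are of three kinds.
\begin{enumerate}
\item \emph{A contracting power.} One shows that row-sum deficits spread along walks and persist under multiplication, finds a power in which every row is deficient, and iterates that power. This is the usual argument for absorbing Markov chains \cite{KS}; see also \cite[Lemma~5]{FRTI} and \cite{Azimzadeh}.
\item \emph{An extremal eigenvector.} One examines the coordinates of largest modulus of an eigenvector, as in Taussky's theorem and its chained form \cite{Taussky,SC,Bagnara}. This gives $\rho(B)<1$. Convergence then requires the spectral criterion, which rests on a triangular form or on Gelfand's formula.
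\item \emph{A monotone limit.} For $B\ge0$, one shows that the survival probabilities $B^t\mathbf1$ decrease to a fixed vector, and examines its largest coordinates; see \cite[Chapter~XV]{Feller}. As in the first route, signs require a separate comparison of $B^t$ with $|B|^t$.
\end{enumerate}
Proskurnikov and Cao \cite[Lemma~1]{PC} give another brief derivation, which depends on their convergence theorem for recurrent inequalities.

We apply the largest-coordinate argument directly to the upper limits of the errors. These exist for any bounded trajectory, whatever its signs or oscillations, and the triangle inequality is all that is needed to compare them.

Section~\ref{sec:fixed} contains the whole proof of the anchoring theorem. Sections~\ref{sec:varying} and~\ref{sec:noise} are supplements on time-varying networks and on noise.

\subsection{Summary of contributions}

Our main contribution is the proof of Theorem~\ref{thm:main}. It keeps the step that the second and third routes share, and removes what each needs in addition: the spectral theory in one, and the auxiliary monotone sequence and sign comparison in the other. The saving is substantial relative to \cite{PSV}. It is modest relative to the third route, which is the closest earlier argument. The largest-coordinate idea is not ours, and taking upper limits in a recursion is a standard device. We have not seen the two combined to prove this theorem.

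The supplements contain the following.
\begin{itemize}
\item The same proof covers time-varying weights whose anchoring arcs and anchors persist uniformly (Proposition~\ref{prop:lasting}).
\item The two limiting-law results of \cite{PSV} follow from the vanishing-noise case by subtracting a stationary process (Theorem~\ref{thm:noise}). No fixed-point theorem on a space of measures is needed.
\item The assertions on convergence in probability in \cite[Theorems~4.1(ii) and~4.5(b)]{PSV} are false as stated (Example~\ref{ex:prob}). We prove them only for noise with almost surely bounded paths.
\end{itemize}

\subsection{Notation and preliminaries}

There are $n\ge1$ agents, and $\ms=\sigma\mathbf1$ is a constant vector. All matrices are deterministic, and $\cE(i)$ denotes the $i$-th diagonal entry of $\cE$. We write $\norm{\cdot}$ for the maximum norm and for the induced matrix norm, which is the largest absolute row sum. Put $Y_t=X_t-\ms$ and $B_t=A_t-\cE_t$. Since $A_t\ms=\ms$, equation \eqref{eq:model} becomes
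\[
Y_{t+1}=B_tY_t.
\]

\subsection{Directed graphs and closed sets}

The digraph $G[B]$ has an arc $i\to j$ when $B(i,j)\ne0$. Walks may have length zero. A set of vertices is \textbf{closed} if no arc leaves it, and a \textbf{sink SCC} is a closed strongly connected component.

Every nonempty closed set contains a sink SCC. Indeed, take a minimal nonempty closed subset $W$. The vertices reachable from any $i\in W$ form a closed subset of $W$, so they are exactly $W$.

\section{Time-invariant case and the upper limit}\label{sec:fixed}

Let $A_t=A$ and $\cE_t=\cE$ for all $t$, and put $B=A-\cE$.

\subsection{Anchors and the main theorem}

We use the terminology of \cite{PSV,Azimzadeh}.

\begin{definition}
Agent $i$ is an \textbf{anchor} if $0<\cE(i)<2A(i,i)$. The matrix $B$ is \textbf{condensely anchored} if each sink SCC of $G[B]$ has an anchor. For $B\ge0$, the \textbf{index of contraction} is the largest distance in $G[B]$ from a vertex to the set of rows with sum less than $1$. It is infinite if some vertex cannot reach that set.
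\end{definition}

\begin{theorem}[Anchoring theorem \cite{PSV}]\label{thm:main}
Let $A$ be row stochastic, let $\cE$ be diagonal with $0\le\cE(i)\le2A(i,i)$ for all $i$, and let $B=A-\cE$. Consider the following statements.
\begin{enumerate}
\item[(1)] $B$ is condensely anchored.
\item[(2)] Every vertex of $G[B]$ has a walk to an anchor.
\item[(3)] The index of contraction of $B$ is finite.
\item[(4)] $B^t\to0$; equivalently, $X_t\to\ms$ for every $X_0$.
\end{enumerate}
Then $(1)\Leftrightarrow(2)\Rightarrow(4)$. If $B\ge0$, all four statements are equivalent.
\end{theorem}

When $B\ge0$ the upper bound on $\cE(i)$ holds automatically, so Theorem~\ref{thm:main} contains \cite[Theorems~2.11 and~2.14, Corollary~2.15]{PSV} in full.

\subsection{Convergence to the ground truth}

\begin{proof}[Proof of $(1)\Rightarrow(4)$]
The absolute row sums of $B$ satisfy
\begin{equation}\label{eq:rows}
s_i:=\sum_j|B(i,j)|=1-A(i,i)+|A(i,i)-\cE(i)|\le1,
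\end{equation}
with strict inequality exactly at the anchors. Hence $Y_t$ is bounded for any $Y_0$. Let
\[
m_i=\limsup_{t\to\infty}|Y_t(i)|,\qquad \mu=\max_i m_i,
\]
and suppose that $\mu>0$. Whenever $m_i=\mu$, the recursion $Y_{t+1}=BY_t$ gives
\begin{equation}\label{eq:key}
\mu=m_i\le\sum_j|B(i,j)|\,m_j\le s_i\,\mu\le\mu.
\end{equation}
Equality holds throughout, so $s_i=1$, and $m_j=\mu$ for every arc $i\to j$. Thus $\{i:m_i=\mu\}$ is a nonempty closed set without an anchor. It contains a sink SCC, contrary to (1). Therefore $\mu=0$.
\end{proof}

\subsection{Equivalent conditions and the nonnegative case}

\begin{proof}[Proof of the remaining implications]
The set reachable from any vertex is closed and so contains a sink SCC, which gives $(1)\Rightarrow(2)$. A walk starting in a sink SCC stays there, which gives $(2)\Rightarrow(1)$.

Now let $B\ge0$. By \eqref{eq:rows}, the rows with sum less than $1$ are the anchors, so (3) restates (2). If a sink SCC $W$ has no anchor, then each row indexed by $W$ is supported in $W$ and sums to $1$. Hence $B^t\mathbf1$ equals $1$ on $W$ for all $t$. This proves $(4)\Rightarrow(1)$.
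\end{proof}

\section{Time-variant case}\label{sec:varying}

\subsection{Lasting anchors}

The chain \eqref{eq:key} uses neither an eigenvector nor a monotone sequence, so it tolerates changing weights. Call $i\to j$ a \textbf{lasting arc} if $\liminf_t|B_t(i,j)|>0$. Call $i$ a \textbf{lasting anchor} if $\limsup_t\sum_j|B_t(i,j)|<1$. Related criteria for the Friedkin--Johnsen model are proved in \cite{PTCF} by tracking row-sum deficits.

\begin{proposition}\label{prop:lasting}
Suppose that $0\le\cE_t(i)\le2A_t(i,i)$ for all $i$ and $t$, and that every vertex reaches a lasting anchor along lasting arcs. Then $X_t\to\ms$.
\end{proposition}

\begin{proof}
Again $Y_t$ is bounded. Define $m_i$ and $\mu$ as before, and suppose that $m_i=\mu>0$. Choose times along which $|Y_{t+1}(i)|\to\mu$ and each $|B_t(i,j)|$ has a limit $p_j$. Then
\[
\mu\le\sum_jp_jm_j\le\mu\sum_jp_j\le\mu.
\]
So $\{i:m_i=\mu\}$ has no lasting anchor and no lasting arc leaves it, a contradiction.
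\end{proof}

\subsection{Vanishing rates and mixed norms}

The next result contains \cite[Theorems~3.1, 3.7 and~3.8]{PSV}. The estimates are those of \cite{PSV}, written entrywise. We include them for completeness and for use in Section~\ref{sec:noise}.

For numbers $0\le\tau'_t<\tau_t\le n$, the mixed-norm hypothesis is
\begin{equation}\label{eq:mixed}
\sum_{i,j}|B_t(i,j)|\le n-\tau_t
\quad\text{and}\quad
\max_{i,j}|B_t(i,j)|\le\frac1{n-\tau'_t}
\qquad(t\ge0).
\end{equation}
Summing the identity in \eqref{eq:rows} over $i$ shows that the first inequality is the trace condition of \cite{PSV}. Put $g_t=(n-\tau_t)/(n-\tau'_{t+1})$.

\begin{theorem}[\cite{PSV}]\label{thm:varying}
Either of the following conditions implies $X_t\to\ms$.
\begin{enumerate}
\item[(a)] $0\le\cE_t(i)\le A_t(i,i)$ for all $i$ and all large $t$, and $\sum_t\min_i\cE_t(i)=\infty$.
\item[(b)] Condition \eqref{eq:mixed} holds, and both $g_0g_2\cdots g_{2k}$ and $g_1g_3\cdots g_{2k+1}$ tend to $0$.
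\end{enumerate}
The product condition in (b) holds whenever $\sup_t\tau'_t<\inf_t\tau_t$.
\end{theorem}

\begin{proof}
Under (a), $\norm{B_t}=1-\min_i\cE_t(i)\le\exp(-\min_i\cE_t(i))$ for large $t$. Under \eqref{eq:mixed},
\begin{equation}\label{eq:two}
\norm{B_{t+1}B_t}\le\max_i\sum_{j,k}|B_{t+1}(i,j)|\,|B_t(j,k)|\le g_t.
\end{equation}
Multiply these bounds, taking even and odd times separately in (b). Finally, $\sup_t\tau'_t<\inf_t\tau_t$ gives $\sup_tg_t<1$.
\end{proof}

\section{Models with noise}\label{sec:noise}

Adding a random vector $r_t$ to the right side of \eqref{eq:model} gives
\begin{equation}\label{eq:noisy}
Y_{t+1}=B_tY_t+r_t.
\end{equation}
Say that a nonnegative sequence $(\rho_k)_{k\ge0}$ has \textbf{small gain} if
\[
\sup_k\,(\rho_k+\rho_k\rho_{k-1}+\dots+\rho_k\cdots\rho_0)<\infty.
\]
Omitting the last summand gives an equivalent condition, since it is $\rho_0$ times the previous one. Up to indexing, the standing hypotheses of \cite[Theorems~4.1 and~4.5]{PSV} are, respectively:
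\begin{enumerate}
\item[(H1)] $\norm{B_t}\le\rho_t$ for a sequence $(\rho_t)$ with small gain.
\item[(H2)] Condition \eqref{eq:mixed} holds, and both $(g_{2k})$ and $(g_{2k+1})$ have small gain.
\end{enumerate}

\subsection{Vanishing and persistent noise}

Write $\Phi(t,s)=B_{t-1}\cdots B_s$, with $\Phi(t,t)=I$. The following lemma lets us treat the two hypotheses together. Its telescoping step is the one in \cite[Lemma~4.2]{PSV}, which comes from \cite{PV}.

\begin{lemma}\label{lem:decay}
Under (H1) or (H2), there are $C<\infty$ and $q\in(0,1)$ such that $\norm{\Phi(t,s)}\le Cq^{t-s}$ for all $t\ge s\ge0$.
\end{lemma}

\begin{proof}
Let $(\rho_k)$ have small gain, and set $w_0=1$ and $w_{k+1}=1+\rho_kw_k$. Then $1\le w_k\le K$ for some $K>1$. With $\theta=1-1/K$, we have $\rho_kw_k=w_{k+1}-1\le\theta w_{k+1}$. Hence $\rho_{t-1}\cdots\rho_s\le K\theta^{t-s}$, which settles (H1).

Under (H2), take $K$ valid for both parities, group the factors of $\Phi(t,s)$ in pairs and use \eqref{eq:two}. An unpaired factor has norm at most $n$, so $\norm{\Phi(t,s)}\le nK\theta^{\lfloor(t-s)/2\rfloor}$.
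\end{proof}

Below, $W_1(r,r')$ is the infimum of $\mathbb E\norm{r-r'}$ over all couplings of the two laws.

\begin{theorem}\label{thm:noise}
Let $Y_t$ satisfy \eqref{eq:noisy}, and assume (H1) or (H2).
\begin{enumerate}
\item[(i)] If $r_t\to0$ almost surely, then $Y_t\to0$ almost surely.
\item[(ii)] If $r_t\to0$ in probability and $\sup_t\norm{r_t}<\infty$ almost surely, then $Y_t\to0$ in probability.
\item[(iii)] If $1\le p\le\infty$, $Y_0$ and all $r_t$ lie in $L^p$, and $r_t\to0$ in $L^p$, then $Y_t\to0$ in $L^p$.
\item[(iv)] Suppose that the $r_t$ are independent and integrable, that $W_1(r_t,r)\to0$ for an integrable $r$, and that $B_t\to B$. Then $Y_t$ converges in law to $\sum_{k\ge0}B^k\xi_k$, where the $\xi_k$ are independent copies of $r$.
\item[(v)] Without convergence of $B_t$, convergence in law can fail for any i.i.d.\ noise that is not almost surely zero.
\end{enumerate}
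\end{theorem}

\begin{proof}
(i)--(iii). Iterating \eqref{eq:noisy} and using Lemma~\ref{lem:decay} gives
\[
\norm{Y_t}\le Cq^t\norm{Y_0}+C\sum_{k=0}^{t-1}q^k\norm{r_{t-1-k}}.
\]
If real numbers $a_t$ tend to $0$, then $\sum_{k<t}q^ka_{t-1-k}\to0$ by dominated convergence. Applied pathwise, this proves (i). Applied after Minkowski's inequality, it proves (iii). For (ii), the first $N$ terms of the sum tend to $0$ in probability, and the others total at most $q^N\sup_s\norm{r_s}/(1-q)$. Let $t\to\infty$ and then $N\to\infty$.

(iv). Since $\Phi(t,0)Y_0\to0$ almost surely, we may take $Y_0=0$. The law of $Y_t$ then depends only on the individual laws of the $r_s$. We may therefore realize the noise through independent pairs $(r_t,\xi_t)$, $t\ge0$, where $\xi_t$ has the law of $r$ and $\mathbb E\norm{r_t-\xi_t}\to0$. Add further independent copies $\xi_t$ of $r$ for $t<0$.

We have $\norm{B^k}=\lim_s\norm{\Phi(s+k,s)}\le Cq^k$. Hence the usual stationary autoregression (see, for example, \cite{DF})
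\[
Z_t=\sum_{k\ge0}B^k\xi_{t-1-k}
\]
is well defined in $L^1$. Its law does not depend on $t$, and $Z_{t+1}=BZ_t+\xi_t$. Subtracting this from \eqref{eq:noisy},
\[
Y_{t+1}-Z_{t+1}=B_t(Y_t-Z_t)+\bigl[(B_t-B)Z_t+r_t-\xi_t\bigr].
\]
The bracket tends to $0$ in $L^1$. By (iii), so does $Y_t-Z_t$, which proves (iv).

(v). Let $b=1/(2n)$ and $A_t=I$. Choose $\cE_t$ so that $B_t=0$ for even $t$ and $B_t=bI$ for odd $t$. Then (H1) holds with $\rho_t=b$, and (H2) holds with $\tau_t=n-\frac12$ and $\tau'_t=0$. The vector $Y_{t+1}$ equals $r_t$ for even $t$ and $r_t+br_{t-1}$ for odd $t$. If these two laws agreed, the characteristic function $\varphi$ of the noise would satisfy $\varphi(u)=\varphi(u)\varphi(bu)$. Then $\varphi=1$ near the origin, which forces $r_t=0$ almost surely.
\end{proof}

\subsection{A counterexample for convergence in probability}

Theorems~4.1(ii) and~4.5(b) of \cite{PSV} assert part (ii) without the assumption $\sup_t\norm{r_t}<\infty$. That assumption does appear in the underlying lemma of the earlier preprint \cite[Lemma~7]{PVpre}, and it cannot simply be dropped.

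\begin{example}\label{ex:prob}
Let $n=1$, $A_t=1$, $\cE_t=\frac12$ and $Y_0=r_0=0$. Both (H1) and (H2) hold, with $\rho_t=\tau_t=\frac12$ and $\tau'_t=0$. For $s\ge1$, let the $r_s$ be independent, with $r_s=2^s$ with probability $1/s$ and $r_s=0$ otherwise. Then $r_s\to0$ in probability. However,
\[
Y_{2k+1}=\sum_{s\le2k}2^{s-2k}r_s
\]
is at least $1$ as soon as $r_s\ne0$ for some $k<s\le2k$. Thus for every $k\ge1$,
\[
\mathbb P(Y_{2k+1}\ge1)\ge1-\prod_{s=k+1}^{2k}\Bigl(1-\frac1s\Bigr)=\frac12,
\]
and $Y_t$ does not tend to $0$ in probability.
\end{example}

\section{Conclusion}

The anchoring theorem is the equality case of \eqref{eq:key}. When the rates satisfy $0\le\cE(i)\le2A(i,i)$, an agent can sustain the largest positive long-run error only if it is not an anchor and everyone it listens to sustains the same error. A condensely anchored network has no such group of agents.

The argument needs absolute row sums at most $1$. It therefore says nothing about larger learning rates, including the question in \cite[Problem~2.20]{PSV} of whether one rate of at least $3$ rules out $B^t\to0$.

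\end{document}
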